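# A DICHOTOMY FOR THE ITERATIVE SOLUTION OF PARABOLIC BOUNDARY CONTROL PROBLEMS OF BOTTLENECK TYPE

Claude

*Autonomous unpublished manuscript*

#### Abstract:

Linear and Tikhonov-regularized quadratic Neumann control problems for the heat equation in a three-dimensional cube are studied under systems of mixed constraints of bottleneck type. All these problems have bounded Lagrange multipliers. We consider methods which combine inexact state and adjoint solves with arbitrary pointwise operations. If the constraints satisfy a finite-dimensional nonsubstitution condition, then $O(\log^2(1/\varepsilon))$ solves give accuracy $\varepsilon$, uniformly for bounded data. If they do not, every such method needs at least $\varepsilon^{-\theta}$ solves or digits in the worst case, for some $\theta>0$.

## 1 INTRODUCTION

The subject of this paper is the boundary control problem

$$(\mathcal P)\qquad \max\ J(u)=\int_\Sigma\Big(a\cdot u-\frac\alpha2|u|^2-\frac\beta2|y|^2\Big)\,dS\,dt$$

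governed by

$$y_t-\Delta y=0\ \text{ in }\Omega\times(0,1),\qquad \partial_\nu y=u\ \text{ on }\Sigma,\qquad y(0)=0, \tag{1.1}$$

under the mixed control-state constraints

$$Bu\le c+Dy\quad\text{a.e. on }\Sigma. \tag{1.2}$$

Here $\Omega=(0,1)^3$, $\Gamma=\partial\Omega$ and $\Sigma=\Gamma\times(0,1)$. The functions $u,y$ have values in $\mathbb R^m$, and $B,D$ are constant $l\times m$ matrices. The weights are fixed, with either $\alpha>0$, $\beta\ge0$, or $\alpha=\beta=0$. The *data* are bounded measurable functions $a$ and $c$, where $c$ has values in a given polyhedral convex cone $\mathcal C\subset\mathbb R^l$. Put

$$U(r)=\{v: Bv\le r\},\qquad \mathcal V=\bigcup_{r\in\mathcal C}U(r),\qquad h(r,p)=\max_{v\in U(r)}p\cdot v .$$

Throughout, the constraints are of *bottleneck type* in the following sense.

**(B1)** $U(r)$ is nonempty and bounded for all $r\in\mathcal C$, and has interior points for some $r^\circ\in\mathcal C$.

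**(B2)** $D\mathcal V\subset\mathcal C$.

This includes the classical systems of Tyndall [17] and Levinson [9],

$$u\ge0,\qquad B_0u\le c+D_0y,\qquad c\ge0, \tag{1.3}$$

where $D_0\ge0$ and $\{v\ge0:B_0v\le0\}=\{0\}$.

Bergounioux and Tröltzsch [3] found a bounded multiplier for the linear problem with $0\le u\le c+y$, $c\ge0$. Regular multipliers were later obtained for general mixed constraints, see [1], [16]. A main reason for wanting them is that they permit algorithms which converge fast in function space, hence independently of the mesh. For elliptic problems, such results are known for interior point [14], semismooth Newton [7] and SQP methods [6]. They concern a single, possibly two-sided, mixed constraint, or they assume separated active sets. For pure state constraints, iteration counts are observed to grow under mesh refinement [13].

We determine which bottleneck systems admit fast iterative methods. Regularity of the multipliers does not decide this, since they can always be chosen bounded. The decisive property is the *nonsubstitution condition*

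**(NS)** For all $p\in\mathbb R^m$ and $c\in\mathcal C$, the function $h(\cdot,p)$ is affine on $S(c)=\mathcal C\cap(c+\operatorname{range}D)$.

It says that a change of the state never forces a change of the pointwise shadow prices. Families of polytopes with this property are described by McMullen's type cones [10].

Under (NS) and for $\alpha>0$, we construct a globally linearly convergent iteration whose rate does not depend on the data. It needs no Slater point, strict complementarity or separation of active sets. Without (NS), we prove an algebraic worst-case lower bound for all methods of the class defined in section 4. This class allows inexact state and adjoint solves, grid averages and arbitrary pointwise operations. It does not allow direct factorization of Newton matrices. For example,

$$0\le u\le c_1+y\qquad\text{and}\qquad 0\le u\le\min\{c_1+y,\,c_2\}\qquad(c_1,c_2\ge0)$$

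lie on opposite sides, since $h=p^+r_1$ in the first case and $h=p^+\min\{r_1,r_2\}$ in the second. The full statement is Theorem 6.1.

The upper bound combines the fixed point equation of [3] with the known passage from quadratic growth to linear convergence [11]. Chains of coupled variables are a classical tool for lower bounds [12], [2], and counting the bits which cross a cut comes from communication complexity [18]. Here the operator is fixed, so the chains have to be produced by the data.

On $\Sigma$ the state is $y=Ku$, where

$$(Ku)(x,t)=\int_0^t\!\!\int_\Gamma G(x,\xi,t-t')\,u(\xi,t')\,dS(\xi)\,dt'$$

and $G$ is the symmetric Neumann Green's function. Let $E_t(x)=(4\pi t)^{-3/2}\exp(-|x|^2/4t)$. For $0<t\le1$, the method of images gives

$$0\le G(x,\xi,t)\le CE_t(x-\xi),\qquad \int_\Gamma G(x,\xi,t)\,dS(\xi)\le Ct^{-1/2}, \tag{1.4}$$

$$G(x,\xi,t)=2E_t(x-\xi)+O\big(\exp(-1/(30t))\big)\quad\text{for }x,\xi\in\Gamma_0=[\tfrac15,\tfrac45]^2\times\{0\}. \tag{1.5}$$

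Sections 2 and 3 use only (1.4), so they hold in any bounded domain where it is valid. Constants $C$ are independent of the data.

## 2 AN INTEGRAL EQUATION AND BOUNDED MULTIPLIERS

Write $\|\cdot\|_q$ for the norm of $L^q(\Sigma)$, $K^\top$ for the adjoint of $K$, and $A=B-DK$. Then (1.2) reads $Au\le c$. Iterating the second estimate in (1.4), we obtain

$$\|K^j\|_{L^q\to L^q}+\|(K^\top)^j\|_{L^q\to L^q}\le C^j/\sqrt{j!},\qquad j\ge1,\quad 1\le q\le\infty. \tag{2.1}$$

Consequently, for $f\in L^1$,

$$0\le f\le g+C_0Kf\quad\Longrightarrow\quad\|f\|_q\le C\|g\|_q, \tag{2.2}$$

and likewise for $K^\top$.

We need two facts on polyhedra $P(r)=\{v:Hv\le r\}$ with a fixed matrix $H$. Both hold on the set of $r$ for which $P(r)\ne\emptyset$.

- Hoffman's bound [8]: $\operatorname{dist}(v,P(r))\le C|(Hv-r)^+|$.
- The projection of $v$ onto $P(r)$ is a piecewise linear Lipschitz function of $(v,r)$, see [15].

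By (B1), $U(0)=\{0\}$, hence $|v|\le C|r|$ for $v\in U(r)$. The set $\mathcal V$ is a polyhedral cone with interior points. Therefore (B2) implies $\operatorname{range}D\subset\operatorname{span}\mathcal C$.

**Lemma 2.1** *Let $\omega(z,y)\in U(c(z)+Dy)$ be defined for $z\in\Sigma$ and $y\in\mathcal V$, measurable in $z$ and uniformly Lipschitz in $y$. Then $u=\omega(\cdot,Ku)$ has a bounded solution, and this solution is feasible.*

Proof: Start Picard's iteration at $u=0$. If $u$ has values in $\mathcal V$, so does $Ku$, because $G\ge0$. Then $c+DKu$ has values in $\mathcal C$ by (B2). Thus the next iterate is defined, bounded, and has values in $\mathcal V$. The iteration converges uniformly by (2.1). ∎

**Theorem 2.1**

*(i) Every feasible $u\in L^1$ has values in $\mathcal V$ and satisfies $\|u\|_\infty\le C\|c\|_\infty$.*

*(ii) For each $u\in L^1$ there is a feasible $u'$ with $\|u-u'\|_q\le C\|(Au-c)^+\|_q$ for all $1\le q\le\infty$.*

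*(iii) $(\mathcal P)$ has a solution. Each solution $\bar u$ has a multiplier $\bar\mu\ge0$ with*

$$A^\top\bar\mu=a-Q\bar u,\qquad\langle\bar\mu,c-A\bar u\rangle=0,\qquad\|\bar\mu\|_\infty\le C(\|a\|_\infty+\|c\|_\infty),$$

*where $Q=\alpha I+\beta K^\top K$.*

Proof: (i) The bound follows from $|u|\le C|c|+CK|u|$ and (2.2). Let $\tilde u$ be the pointwise projection of $u$ onto $\mathcal V$. The polytope $U(c+DK\tilde u)$ is a nonempty subset of $\mathcal V$. Hoffman's bound gives $|u-\tilde u|\le CK|u-\tilde u|$, so $u=\tilde u$.

(ii) In Lemma 2.1 let $\omega(z,y)$ be the projection of $u(z)$ onto $U(c(z)+Dy)$. The resulting control $u'$ satisfies $|u-u'|\le C|(Au-c)^+|+CK|u-u'|$. Apply (2.2).

(iii) The feasible set is nonempty and weakly compact in $L^2$, so a solution $\bar u$ exists. It maximizes $\langle g,\cdot\rangle$ on this set, where $g=a-Q\bar u\in L^\infty$. By (ii), it also maximizes the continuous concave functional

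$$\langle g,u\rangle-C\|g\|_\infty\sum_{\iota=1}^l\|(Au-c)_\iota^+\|_1$$

on all of $L^1$. The subdifferential chain rule yields $g=A^\top\bar\mu$, where $0\le\bar\mu_\iota\le C\|g\|_\infty$ and $\bar\mu_\iota$ vanishes where row $\iota$ is inactive. ∎

Part (iii) is the analogue of the duality theorems in [9], [3].

## 3 THE DUAL PROBLEM UNDER NONSUBSTITUTION

In this section we assume (NS). The first lemma provides a replacement for the function $\max\{0,\cdot\}$ in the dual equation of [3].

**Lemma 3.1** *There is a Borel map $\lambda:\mathcal C\times\mathbb R^m\to\mathbb R^l_+$, Lipschitz in $p$ uniformly in $c$, such that $\lambda(c,0)=0$ and*

$$B^\top\lambda(c,p)=p,\qquad\lambda(c,p)\cdot r=h(r,p)\quad\text{for all }r\in S(c). \tag{3.1}$$

Proof: For $r\in\mathcal C$ let $\lambda_r(p)$ be the element of least norm in the dual solution set

$$\{\lambda\ge0:\ B^\top\lambda=p,\ \lambda\cdot r\le h(r,p)\}.$$

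Since $h(r,\cdot)$ is Lipschitz, so is $\lambda_r$. By complementary slackness, this set consists of those $\lambda\ge0$ with $B^\top\lambda=p$ whose support lies in the active set of some point of $U(r)$. It depends on $r$ only through the family of active sets. Hence there are only finitely many different maps $\lambda_r$.

Given $c$, take $r'$ in the relative interior of $S(c)$. The function $r\mapsto\lambda_{r'}(p)\cdot r-h(r,p)$ is nonnegative and affine on $S(c)$, and it vanishes at $r'$. So it vanishes on $S(c)$, and $\lambda_{r'}$ satisfies (3.1) for all $p$. Let $\lambda(c,\cdot)$ be the first map in the finite list with this property. The choice is semialgebraic in $c$, hence Borel. ∎

**Theorem 3.1** *For every $g\in L^2$, the equation*

$$\mu=\lambda(c,\,g+K^\top D^\top\mu) \tag{3.2}$$

*has a unique solution $\mu=\Lambda(g)\in L^2$. The map $\Lambda$ is Lipschitz in $L^2$ with a constant $L$ independent of $c$. Moreover, $\Lambda(g)\ge0$, $A^\top\Lambda(g)=g$, and*

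$$\langle c,\Lambda(g)\rangle=\min\{\langle c,\mu\rangle:\mu\ge0,\ A^\top\mu=g\}=\max\{\langle g,u\rangle:Au\le c\}. \tag{3.3}$$

Proof: Existence follows from Picard's iteration and (2.1). Uniqueness and the Lipschitz bound follow from (2.2). The first identity in (3.1) gives $A^\top\mu=g$.

For $y\in\mathcal V$, the point $r=c(z)+Dy$ belongs to $S(c(z))$. By the second identity in (3.1), the face

$$\{v\in U(r):\ B_\iota v=r_\iota\text{ whenever }\mu_\iota(z)>0\}$$

is nonempty. Let $\omega(z,y)$ be its element of least norm. Only finitely many index sets occur, so $\omega$ is uniformly Lipschitz in $y$. Lemma 2.1 gives a feasible $u$ with $\langle\mu,c-Au\rangle=0$, that is, $\langle c,\mu\rangle=\langle g,u\rangle$. Weak duality now proves (3.3). ∎

Let $\alpha>0$, and write $\|u\|_Q^2=\langle Qu,u\rangle$. Operator norms refer to $L^2$. Starting from $\tilde\mu_0=0$, define

$$u_j=Q^{-1}(a-A^\top\tilde\mu_j),\qquad\mu_j=\Lambda(A^\top\tilde\mu_j),\qquad\tilde\mu_{j+1}=\Big(\mu_j+\frac{\alpha}{\|A\|^2}(Au_j-c)\Big)^+. \tag{3.4}$$

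This is Uzawa's method with one extra step. The current multiplier is replaced by the cheapest one which produces the same control.

**Theorem 3.2** *Let (NS) hold, $\alpha>0$, and $\kappa=L^2\|A\|^2\|Q\|/\alpha$. Then, for all data,*

$$\|u_j-\bar u\|_Q^2\le\Big(1-\frac1{4\kappa}\Big)^j\|u_0-\bar u\|_Q^2 .$$

*If $\beta=0$, the rate is also independent of $\alpha$.*

Proof: We have $\kappa\ge1$, because $A^\top\Lambda$ is the identity. Put $u(\mu)=Q^{-1}(a-A^\top\mu)$. The dual objective is

$$\Phi(\mu)=\max_u\{J(u)+\langle\mu,c-Au\rangle\}=\tfrac12\|u(\mu)\|_Q^2+\langle c,\mu\rangle.$$

Its gradient $c-Au(\mu)$ has Lipschitz constant at most $\|A\|^2/\alpha$. For $\mu\ge0$,

$$\Delta(\mu):=\Phi(\mu)-J(\bar u)=\langle\mu,c-A\bar u\rangle+\tfrac12\|u(\mu)-\bar u\|_Q^2\ge\tfrac12\|u(\mu)-\bar u\|_Q^2. \tag{3.5}$$

By (3.3), $\bar\mu=\Lambda(a-Q\bar u)$ satisfies $\Delta(\bar\mu)=0$. Also $u(\mu_j)=u(\tilde\mu_j)=u_j$, so (3.3) gives $\Delta(\mu_j)\le\Delta(\tilde\mu_j)$. Since $\mu_j=\Lambda(a-Qu_j)$,

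$$\|\mu_j-\bar\mu\|_2^2\le L^2\|Q\|\,\|u_j-\bar u\|_Q^2\le2L^2\|Q\|\,\Delta(\mu_j). \tag{3.6}$$

The last step in (3.4) is a projected gradient step for the convex function $\Phi$. Therefore

$$\Delta(\tilde\mu_{j+1})\le\Delta(\mu)+\frac{\|A\|^2}{2\alpha}\|\mu-\mu_j\|_2^2\qquad\text{for all }\mu\ge0.$$

Insert $\mu=(1-t)\mu_j+t\bar\mu$. By convexity and (3.6), the right side is at most $(1-t+\kappa t^2)\Delta(\mu_j)$. Take $t=1/(2\kappa)$, and use (3.5) together with $\Delta(0)=\frac12\|u_0-\bar u\|_Q^2$. ∎

## 4 METHODS BASED ON STATE AND ADJOINT SOLVES

We call $u\in L^2$ an *$\varepsilon$-solution* if $\|u-u'\|_2\le\varepsilon$ for some feasible $u'$ with $J(u')\ge J(\bar u)-\varepsilon$. Let $\mathcal D$ be the set of data with $\|a\|_\infty,\|c\|_\infty\le1$.

A *$k$-step method* starts with $f_0=(a,c)$. For $j=1,\dots,k$ it forms

$$g_j(z)=\Psi_j\big(z,f_0(z),\dots,f_{j-1}(z)\big)\in[-1,1]$$

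and receives some $f_j$ with

$$\|f_j-T_jg_j\|_\infty\le2^{-k}. \tag{4.1}$$

The $\Psi_j$ are arbitrary Borel functions. Each $T_j$ is one of the following:

- $K$ or $K^\top$;
- averaging over the cells of a uniform grid with mesh width $1/n$ and time step $1/n$ or $1/n^2$, for any $n$;
- the integral or the essential supremum over $\Sigma$, in which case $f_j$ is a number.

The choice of $T_j$ may depend on the numbers received earlier. The output is $u(z)=\Psi(z,f_0(z),\dots,f_k(z))$, with $\Psi$ Borel. The method *solves* a set of data to accuracy $\varepsilon$ if its output is an $\varepsilon$-solution for all these data and all errors allowed by (4.1).

Thus $k$ bounds both the number of solves and the number of correct digits. The definition accommodates gradient, splitting and augmented Lagrangian iterations. It also accommodates Newton and interior point iterations whose reduced linear systems are solved by Krylov steps, these steps being counted. The functions $\Psi_j$ may be discontinuous and may contain any information prepared in advance.

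**Theorem 4.1** *For $0<\varepsilon<1/2$, some method with $k\le\varepsilon^{-C}$ solves $\mathcal D$ to accuracy $\varepsilon$. Under (NS), $k\le C\log^2(1/\varepsilon)$ suffices. If $\alpha>0$, these methods achieve $\|u-\bar u\|_2\le\varepsilon$.*

Proof: If $\alpha=\beta=0$, replace $\alpha$ by a small multiple of $\varepsilon$. By Theorem 2.1(i), the new optimal control is $\varepsilon$-optimal for the linear problem. The constants below do not depend on this $\alpha$.

Under (NS), $n=O(\log(1/\varepsilon))$ steps of (3.4) give $\|u_n-\bar u\|_2\le\varepsilon/3$. In general we use $\mu_j=\tilde\mu_j$ instead. The standard estimate for projected gradients,

$$\Delta(\tilde\mu_n)\le\|A\|^2\|\bar\mu\|_2^2/(2\alpha n),$$

together with (3.5) and Theorem 2.1(iii), shows that $n\le\varepsilon^{-C}$ suffices. In both cases we take $n\ge\log(1/\varepsilon)$.

The map $\tilde\mu_j\mapsto\tilde\mu_{j+1}$ is Lipschitz in $L^2$, so errors are amplified by at most $C^n$. Evaluate $\Lambda$ by Picard's iteration and $\alpha Q^{-1}$ by Richardson's iteration. Both converge at least geometrically. Stopping them after $O(n)$ steps therefore changes $u_n$ by at most $\varepsilon/3$.

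What remains consists of $k_0=O(n^2)$ applications of $K$, $K^\top$ and uniformly Lipschitz pointwise maps, followed by a division by $\alpha$. All intermediate functions are bounded by $C^{k_0}$ and can be scaled into $[-1,1]$. The errors (4.1) change the output by at most $C^{k_0}2^{-k}/\alpha$. A sufficiently large multiple $k$ of $k_0$ makes this less than $\varepsilon/3$. ∎

Put $\Sigma(d)=\{(x,t)\in\Sigma:x_1>d\}$. We show next that a $k$-step method carries little information across the cube. The splitting of the heat potential in the proof is that of Greengard and Strain [5].

**Lemma 4.1** *Consider a $k$-step method and a set of data which coincide on $\Sigma(1/3)$. The errors in (4.1) can be chosen so that the outputs have at most $\exp(Ck^{11})$ different restrictions to $\Sigma(2/3)$.*

Proof: Let $\delta=1/(3k)$ and $\Sigma_j=\Sigma(1/3+j\delta)$. In each step we record $O(k^{10})$ bits, so that the first $j$ records determine $f_0,\dots,f_j$ on $\Sigma_j$. Suppose this holds for $j-1$. Then $T_j$ and $g'=g_j1_{\Sigma_{j-1}}$ are determined.

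For an integral or a supremum, return and record the rounded value. For a grid with $1/n\le\delta$, the exact averages on $\Sigma_j$ are determined by $g'$. A coarser grid has $O(k^4)$ cells, and we return and record all rounded averages.

Now let $T_j=K$; the case of $K^\top$ follows by reversing time. We must describe $Kg''$ on $\Sigma_j$, where $g''=g_j-g'$. Let $\tau=1/(C_1k^3)$. For $t\in[i\tau,(i+1)\tau)$, split the time integral at $t_i=\max\{0,(i-1)\tau\}$.

In the recent part, $t-t'\le2\tau$ and $|x-\xi|\ge\delta$. By (1.4) this part is at most $C\delta^{-3}\exp(-\delta^2/(16\tau))$, which is below $2^{-k}/3$ for large $C_1$.

In the earlier part, $t-t'\ge\tau$. We use the cosine expansion

$$G(x,\xi,t)=\sum_{\mathbf n\in\mathbb N_0^3}\exp(-\pi^2|\mathbf n|^2t)\,\varphi_{\mathbf n}(x)\varphi_{\mathbf n}(\xi),\qquad|\varphi_{\mathbf n}|\le\sqrt8 .$$

The terms with $|\mathbf n|>C_2k^2$ contribute at most $C\tau^{-3/2}\exp(-\pi^2C_2^2k^4\tau/2)$, which is below $2^{-k}/3$ for large $C_2$. The other terms are linear combinations, with known bounded coefficients, of the bounded numbers

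$$\int_0^{t_i}\!\!\int_\Gamma\exp\big(-\pi^2|\mathbf n|^2(t_i-t')\big)\,\varphi_{\mathbf n}\,g''\,dS\,dt' .$$

There are $O(k^9)$ such numbers. Rounding each to $O(k)$ bits costs at most another $2^{-k}/3$, and we record the rounded values. On $\Sigma_j$ return $Kg'$ plus this approximation of $Kg''$. Elsewhere return $Kg_j$ exactly. ∎

## 5 A FAMILY OF HARD PROBLEMS

In this section (NS) is assumed to fail. We construct problems whose solutions carry much more information across the cube than Lemma 4.1 allows for small $k$.

**Lemma 5.1** *There exist a point $r_0$ in the relative interior $\operatorname{ri}\mathcal C$, linear maps $F:\operatorname{span}\mathcal C\to\mathbb R^m$ and $\psi:\operatorname{span}\mathcal C\to\mathbb R$, and a partition of the rows into $I_0$, $I_1\ne\emptyset$, $I_2$, with the following properties. We have $\psi(r_0)=0$ and $\psi\circ D\ne0$. The rows $B_\iota$, $\iota\in I_0$, have rank $m$. The components of $\sigma(r)=r-BFr$ satisfy*

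$$\sigma_\iota=0\ \ (\iota\in I_0),\qquad\sigma_\iota=k_\iota\psi\text{ with }k_\iota>0\ \ (\iota\in I_1),\qquad\sigma_\iota(r_0)>0\ \ (\iota\in I_2).$$

Proof: Each set $\mathcal B$ of $m$ independent rows defines a map $F_{\mathcal B}r=B_{\mathcal B}^{-1}r_{\mathcal B}$ and a cone

$$\mathcal C_{\mathcal B}=\{r\in\mathcal C:BF_{\mathcal B}r\le r\}.$$

For fixed $p$, the cones of the dual feasible bases cover $\mathcal C$, and $h(\cdot,p)$ is linear on each of them. Since they are closed, those of full dimension in $\mathcal C$ already cover $\mathcal C$.

A full-dimensional $\mathcal C_{\mathcal B}$ is cut out of $\mathcal C$ by those of its facets which meet $\operatorname{ri}\mathcal C$. If all such facets were parallel to $\operatorname{range}D$, each of these cones would be a union of slices $S(c)$, and (NS) would hold. So some such facet of some $\mathcal C_{\mathcal B}$ has an inner normal functional $\psi$ with $\psi\circ D\ne0$.

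Take $F=F_{\mathcal B}$ and $r_0$ in the relative interior of this facet. Then $r_0\in\operatorname{ri}\mathcal C$, and near $r_0$ the set $\{\sigma\ge0\}$ is the half-space $\{\psi\ge0\}$. Hence each $\sigma_\iota$ vanishing at $r_0$ is a nonnegative multiple of $\psi$, and at least one multiple is positive. Finally, $\mathcal B\subset I_0$. ∎

The cone $\mathcal T=\{v:B_\iota v\le0,\ \iota\in I_0\}$ is pointed. It contains $U(r^\circ)-Fr^\circ$, so its extreme rays span $\mathbb R^m$. Choose a generator $e$ of an extreme ray with

$$\varsigma:=\psi(De)\in\{1,-1\},$$

and put $I_e=\{\iota\in I_0:B_\iota e=0\}$. Hoffman's bound gives, for $v\in\mathcal T$,

$$|v|\le C\sum_{\iota\in I_0}|B_\iota v|,\qquad\operatorname{dist}(v,\mathbb R_+e)\le C\sum_{\iota\in I_e}|B_\iota v|. \tag{5.1}$$

Fix $w\in\operatorname{span}\mathcal C$ with $\psi(w)=1$. By (2.1), the Volterra operator

$$R=\sum_{j\ge1}(FD)^{j-1}K^j$$

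is bounded in every $L^q$.

**The unperturbed problem.** Set

$$\hat c_0=\delta_0\exp(\varkappa t)\,r_0,\qquad\hat u=F\hat c_0,\qquad c_0=\hat c_0-DK\hat u,\qquad a_0=Q\hat u.$$

These functions are continuous. We have $K\exp(\varkappa t)\le C\varkappa^{-1/2}\exp(\varkappa t)$. So we can fix $\varkappa$ such that $c_0$ has values in a compact subset of $\operatorname{ri}\mathcal C$. Then fix $\delta_0>0$ with $\|a_0\|_\infty,\|c_0\|_\infty\le1/2$.

For data uniformly close to $(a_0,c_0)$, there is a fixed $\delta_1>0$ with $c-\delta_1r^\circ\in\mathcal C$. Along every feasible state, $U(c+Dy)$ then contains a translate of $\delta_1U(r^\circ)$. Thus the problems below satisfy a uniform interior point condition in the control variable.

**Sources and sensors.** Fix an integer $s\ge0$. For a large odd $n$ put

$$M=2n,\qquad\tau=\frac1{16M^2\log M},\qquad\gamma=\frac{2}{M(4\pi\tau)^{3/2}},\qquad\rho=M^{-8},\qquad\eta=\rho^{s+12}.$$

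Let $x_{i,j}=(\frac14+\frac iM,\frac14+\frac jM,0)$. For $1\le i,j\le n$, the *source* $P_{ij}$ and the *sensor* $S_{ij}$ are the three-dimensional balls of radius $\rho$ in $\Gamma_0\times(0,1)$ with centres

$$(x_{i,j},\tfrac12)\qquad\text{and}\qquad(x_{i-1/2,j},\tfrac12+\tau),$$

respectively. From now on, constants are independent of $n$ but may depend on $s$.

**Lemma 5.2** *Let $z\in S_{ij}$, and let $z'$ belong to a source. The kernel of $R$ satisfies*

$$\varsigma\,\psi\big(DR(z,z')e\big)=\begin{cases}\gamma\,(1+O(\sqrt\tau))&\text{if the source is }P_{i-1,j}\text{ or }P_{ij},\\ O(\gamma M^{-4})&\text{otherwise.}\end{cases}$$

Proof: For $0<t'<t$ and $t''=t'(t-t')/t$, we have

$$E_{t-t'}(x-\zeta)E_{t'}(\zeta-\xi)=E_t(x-\xi)E_{t''}(\zeta-\zeta_0),$$

where $\zeta_0$ does not depend on $\zeta$. The integral of the last factor over $\Gamma$ is at most $C/\sqrt{t''}$. By induction from (1.4), the kernel of $K^q$ is at most $C^qt^{(q-1)/2}E_t(x-\xi)$. For small $t$, the kernel of $R$ is therefore $G\cdot I+O(\sqrt t\,E_t(x-\xi))$.

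Between the centres of a sensor and an adjacent source, the distance is $1/(2M)$ and $2E_\tau=\gamma$. For all other sources the squared distance is at least $5/(4M^2)$, so $2E_\tau\le\gamma M^{-4}$. Moving within the balls changes $E$ by at most $C\rho\tau^{-5/2}\le C\gamma M^{-4}$. Now use (1.5). ∎

**The perturbed data.** Choose a smooth function with values in $[0,1]$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Let $\pi_{ij}$, $\chi_{ij}$ and $\chi'_{ij}$ be its copies fitted to $P_{ij}$, to $S_{ij}$ and to the concentric ball $\frac12S_{ij}$. Let $\chi_+(t)\in[0,1]$ be smooth, equal to $0$ for $t\le1/4$ and to $1$ for $t\ge1/3$. Put $\chi_-(t)=\chi_+(1-t)$. Define $\mu\ge0$ by

$$\mu_\iota=\begin{cases}\chi_-&\iota\in I_e,\\ \chi_--\sum\pi_{ij}&\iota\in I_0\setminus I_e,\\ \sum\chi'_{ij}&\iota\in I_1,\\ 0&\iota\in I_2.\end{cases}$$

For a word $b\in\{0,1\}^n$ put

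$$\vartheta=\rho^{-4}\Big(\chi_+-\sum_{i,j}\chi_{ij}\Big)-\varsigma\gamma\sum_{i\ge2,\,j}\chi_{ij},\qquad\vartheta_b=-\varsigma\gamma\sum_jb_j\chi_{1j},\qquad\hat c=\hat c_0+\eta^2\vartheta w,$$

$$a=a_0+\eta A^\top\mu,\qquad c_b=\hat c-DKF\hat c+\eta^2\vartheta_bw. \tag{5.2}$$

The word enters only at the first sensor of each row. The remaining sensors will force consecutive source masses to add up to about one, and this passes $b_j$ along row $j$. Norms in $C^s$ are taken face by face.

**Theorem 5.1** *For large odd $n$, the data $(a,c_b)$ belong to $\mathcal D$ and coincide on $\Sigma(1/3)$. They satisfy*

$$\|a-a_0\|_{C^s}+\|c_b-c_0\|_{C^s}\le C\rho^{12}. \tag{5.3}$$

*Let $\varepsilon\le\eta^4=(2n)^{-32(s+12)}$, and choose any $\varepsilon$-solution for each $b$. Then these functions have at least $\exp(n/8)$ different restrictions to $\Sigma(2/3)$.*

Proof: *Step 1. Size of the perturbation.* Let $f$ be smooth and supported in $\Gamma_0\times[1/3,2/3]$. On the face containing $\Gamma_0$, $Kf$ is the convolution of the even periodic extension of $f$ with an integrable kernel. On the other faces the kernel is smooth. Hence $\|Kf\|_{C^s}\le C\|f\|_{C^s}$, and likewise for $K^\top$.

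The state belonging to the flux $\chi_+(t)$ is a sum of three smooth solutions of one-dimensional problems. So $K\chi_+$ and $K^\top\chi_-$ are fixed smooth functions. The left side of (5.3) is thus at most $C\eta\rho^{-s}+C\eta^2\rho^{-s-4}$, which proves (5.3). Since $c_b-c_0$ has values in $\operatorname{span}\mathcal C$, the data belong to $\mathcal D$ for large $n$. They coincide on $\Sigma(1/3)$ because $\vartheta_b$ vanishes there.

*Step 2. A change of variables.* By (5.2), maximizing $J$ is the same as minimizing

$$\mathcal L(u)=\eta\langle\mu,c_b-Au\rangle+\tfrac12\langle Q(u-\hat u),u-\hat u\rangle.$$

Both terms are nonnegative for feasible $u$. Write

$$r=c_b+DKu,\qquad u=Fr+\eta^2v.$$

The correspondence between $u$ and $v$ is bijective by (2.1), and solving for $r$ gives

$$r=\hat c+\eta^2\big(\vartheta_bw+DR(v+\vartheta_bFw)\big). \tag{5.4}$$

The slack is $c_b-Au=\sigma(r)-\eta^2Bv$. With $Y=\eta^{-2}\psi(r)$, we obtain

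$$\eta^{-2}(c_b-Au)_\iota=\begin{cases}-B_\iota v&\iota\in I_0,\\ k_\iota Y-B_\iota v&\iota\in I_1,\end{cases} \tag{5.5}$$

$$Y=\vartheta+\vartheta_b+\psi(DRv)+O(\gamma\sqrt\rho). \tag{5.6}$$

The remainder comes from $R(\vartheta_bFw)$. It has the stated size because $\vartheta_b$ is supported in a time interval of length $2\rho$, and it vanishes before that interval.

Put $d_{1j}=b_j$ and $d_{ij}=1$ for $i\ge2$. On $S_{ij}$,

$$\vartheta+\vartheta_b=\rho^{-4}(1-\chi_{ij})-\varsigma\gamma d_{ij}\chi_{ij}. \tag{5.7}$$

Errors will be measured by

$$\Theta=n^2\sqrt\tau=\frac{n}{8\sqrt{\log M}}=o(n).$$

For large $n$ we have $\Theta\ge1$, $n^2M^{-4}\le\sqrt\tau$ and $1\le\gamma\le\rho^{-3}$.

*Step 3. A comparison control.* Let $X^*_{ij}=b_j$ for odd $i$, $X^*_{ij}=1-b_j$ for even $i\ge2$, and $X^*_{0j}=0$. Then $X^*_{i-1,j}+X^*_{ij}=d_{ij}$ and $X^*_{nj}=b_j$. Let $v^*$ be constant on each ball $\frac12P_{ij}$ with integral $X^*_{ij}e$, and zero elsewhere. Let $u^*$ be the corresponding control. Then

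$$\|v^*\|_\infty\le C\rho^{-3},\qquad\|u^*-\hat u\|_\infty\le C\eta^2\rho^{-4}.$$

The rows in $I_2$ hold because $\sigma_\iota(\hat c_0)$ is bounded below by a positive constant. The rows in $I_0$ hold, with equality wherever $\mu_\iota>0$.

Consider the rows in $I_1$. For $t\le1/3$ we have $v^*=0$ and $Y\ge0$. For $t\ge1/3$, outside the sensors, $Y\ge\rho^{-4}-C\rho^{-3}$. In both regions the rows hold. On $S_{ij}$ we have $v^*=0$, and Lemma 5.2, (5.6) and (5.7) give

$$Y=(1-\chi_{ij})(\rho^{-4}+\varsigma\gamma d_{ij})+O(\gamma\sqrt\tau).$$

Hence $u^*$ violates the constraints only on the sensors, and by at most $C\eta^2\gamma\sqrt\tau$. The same quantity bounds the absolute value of the slack wherever $\mu_\iota>0$, $\iota\in I_1$.

The sensors have total measure $Cn^2\rho^3$. Theorem 2.1(ii) provides a feasible control within $C\eta^2\gamma\rho^3\Theta$ of $u^*$ in $L^1$, and within $C\eta^2\gamma$ in $L^\infty$. Therefore

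$$\min\mathcal L\le C\eta^3\gamma\rho^3\Theta+C\eta^4\rho^{-8}\le C\eta^3\gamma\rho^3\Theta. \tag{5.8}$$

*Step 4. Nearly optimal controls.* Let $u$ be feasible and $\varepsilon$-optimal. By (5.8),

$$\eta^{-2}\langle\mu,c_b-Au\rangle\le C\gamma\rho^3\Theta. \tag{5.9}$$

By (5.5), $v$ has values in $\mathcal T$. Write $v=\phi e+v'$. On the sources, $\phi e$ is the projection of $v$ onto $\mathbb R_+e$, and elsewhere $\phi=0$. From (5.1), (5.9) and the definition of $\mu$,

$$\int_{\Sigma\cap\{t\le2/3\}}|v'|\le C\gamma\rho^3\Theta. \tag{5.10}$$

The same bound holds for $Rv'$, since $R$ is a Volterra operator bounded in $L^1$.

On $\frac14S_{ij}$ we have $v=v'$ and $\mu_\iota=1$ for $\iota\in I_1$. So (5.5), (5.9) and (5.10) bound the integral of $|Y|$ over the union of these balls by $C\gamma\rho^3\Theta$. With (5.6) and (5.7) this gives

$$\sum_{i,j}\int_{\frac14S_{ij}}\big|\varsigma\psi(DR(\phi e))-\gamma d_{ij}\big|\le C\gamma\rho^3\Theta.$$

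Put $X_{ij}=\int_{P_{ij}}\phi\ge0$, $X_{0j}=0$, and $Z_{ij}=X_{i-1,j}+X_{ij}-d_{ij}$. Lemma 5.2 yields

$$\sum|Z_{ij}|\le C\Theta+C\sqrt\tau\sum X_{ij}.$$

Since $X_{ij}\le1+|Z_{ij}|$, it follows for large $n$ that $\sum|Z_{ij}|\le C\Theta$ and $\sum X_{ij}\le2n^2$. Finally, $X_{nj}-b_j=\sum_i(-1)^{n-i}Z_{ij}$, so

$$\sum_j|X_{nj}-b_j|\le C\Theta. \tag{5.11}$$

*Step 5. Recovering the word.* For any $u\in L^2$ define

$$\zeta_j(u)=\frac1{\eta^2|e|^2}\int_{P_{nj}}e\cdot(u-F\hat c).$$

This functional does not involve $b$, and it depends only on the restriction of $u$ to $\Sigma(2/3)$.

The sources precede the sensors in time, so (5.4) gives $u-F\hat c=\eta^2(v+FDRv)$ on them. On a time interval of length $2\rho$, the $L^1$-norm of $R$ is at most $C\sqrt\rho$. For the control of Step 4, (5.10) therefore implies

$$\sum_j|\zeta_j(u)-X_{nj}|\le C\gamma\rho^3\Theta+C\sqrt\rho\,n^2\le C\Theta.$$

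Changing $u$ by $\varepsilon$ in $L^2$ changes this sum by at most $C\eta^2$. In view of (5.11) and $\Theta=o(n)$, every $\varepsilon$-solution for the word $b$ satisfies

$$\sum_j|\zeta_j(u)-b_j|\le n/8$$

when $n$ is large. Two words whose $\varepsilon$-solutions agree on $\Sigma(2/3)$ thus differ in at most $n/4$ places. By Hoeffding's inequality, at most $2^n\exp(-n/8)$ words are this close to a given one. This proves the theorem. ∎

## 6 THE DICHOTOMY

For the classical systems, (NS) can often be read off from the signs of one matrix. The following criterion goes back to Cottle and Veinott [4].

**Lemma 6.1** *Suppose that $D_0$ in (1.3) has full row rank. Then (NS) holds if and only if every column of $B_0$ has at most one positive entry.*

Proof: Here (NS) means that $h(\cdot,p)$ is linear on the nonnegative orthant. Under the column condition, the nonempty closed set $\{\lambda\ge0:B_0^\top\lambda\ge p\}$ is stable under componentwise minima. It therefore has a least element $\lambda$, and $h(r,p)=\lambda\cdot r$.

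Conversely, suppose column $j$ has two positive entries. Take $p_j=1$ and let the other components of $p$ tend to $-\infty$. Then $h(r,p)$ tends to $\min\{r_i/(B_0)_{ij}:(B_0)_{ij}>0\}$. This function is not linear, so it is not a pointwise limit of linear functions. ∎

Let $k(\varepsilon)$ be the least $k$ for which some $k$-step method solves $\mathcal D$ to accuracy $\varepsilon$.

For $\alpha>0$ we also introduce a quantity which does not refer to methods. Take any subset of $\mathcal D$ whose members coincide on $\Sigma(1/3)$. Restrict their optimal controls to $\Sigma(2/3)$, and count the $L^2$-balls of radius $\varepsilon$ needed to cover these restrictions. Let $H(\varepsilon)$ be the supremum of the logarithm of this number over all such subsets. It measures how much the data on one side of the cube can influence the optimal control on the other side.

**Theorem 6.1** *Let $\Omega=(0,1)^3$, and assume (B1) and (B2). Then $(\mathcal P)$ has bounded Lagrange multipliers for all data, and the following alternative holds for small $\varepsilon$.*

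*(a) If (NS) is satisfied, then $k(\varepsilon)\le C\log^2(1/\varepsilon)$. For $\alpha>0$, also $H(\varepsilon)\le C\log^{22}(1/\varepsilon)$.*

*(b) If (NS) is not satisfied, then $\varepsilon^{-\theta}\le k(\varepsilon)\le\varepsilon^{-C}$ for some $\theta>0$. For $\alpha>0$, also $H(\varepsilon)\ge\varepsilon^{-\theta}$.*

*The lower bound in (b) is local. There is a continuous pair $(a_0,c_0)$, with $c_0$ in a compact subset of $\operatorname{ri}\mathcal C$, which has the following property. For every integer $s\ge0$ there is $\theta_s>0$ such that, for every $\delta>0$ and all sufficiently small $\varepsilon$, any $k$-step method solving all data with*

$$\|a-a_0\|_{C^s}+\|c-c_0\|_{C^s}\le\delta$$

*to accuracy $\varepsilon$ has $k\ge\varepsilon^{-\theta_s}$.*

Proof: The multipliers are given by Theorem 2.1, and the upper bounds for $k(\varepsilon)$ by Theorem 4.1. Applying Lemma 4.1 to the method of Theorem 4.1 gives the bound for $H$ in (a).

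Suppose (NS) fails. Let $n$ be the largest odd integer with $(2n)^{32(s+12)}\le1/\varepsilon$. For small $\varepsilon$, the data of Theorem 5.1 lie in $\mathcal D$ and in the prescribed neighbourhood. If a $k$-step method solves them, Lemma 4.1 and Theorem 5.1 imply $Ck^{11}\ge n/8$. So we may take $\theta_s=1/(400(s+12))$ and $\theta=\theta_0$.

For the bound on $H$, cover the restricted optimal controls of this family by $\varepsilon$-balls. On $\Sigma(2/3)$, replace each optimal control by the centre of a ball containing its restriction. The result is an $\varepsilon$-solution. By Theorem 5.1 there are at least $\exp(n/8)$ centres, so $H(\varepsilon)\ge n/8$. ∎

The exponents have not been optimized. The lower bounds are worst-case bounds, in which the hard data depend on $\varepsilon$. We have not proved them for plane domains or curved boundaries.

## References

[1] N. Arada and J.-P. Raymond, Optimal control problems with mixed control-state constraints, SIAM J. Control Optim. 39, 1391-1407 (2000).

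[2] Y. Arjevani and O. Shamir, Communication complexity of distributed convex learning and optimization, Advances in Neural Information Processing Systems 28 (2015).

[3] M. Bergounioux and F. Tröltzsch, A linear parabolic boundary control problem with mixed control-state constraint, in: Control of Distributed Parameter and Stochastic Systems, Kluwer, Boston 1999.

[4] R.W. Cottle and A.F. Veinott, Polyhedral sets having a least element, Math. Programming 3, 238-249 (1972).

[5] L. Greengard and J. Strain, A fast algorithm for the evaluation of heat potentials, Comm. Pure Appl. Math. 43, 949-963 (1990).

[6] R. Griesse, N. Metla and A. Rösch, Convergence analysis of the SQP method for nonlinear mixed-constrained elliptic optimal control problems, Z. Angew. Math. Mech. 88, 776-792 (2008).

[7] M. Hintermüller, F. Tröltzsch and I. Yousept, Mesh-independence of semismooth Newton methods for Lavrentiev-regularized state constrained nonlinear optimal control problems, Numer. Math. 108, 571-603 (2008).

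[8] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49, 263-265 (1952).

[9] N. Levinson, A class of continuous linear programming problems, J. Math. Anal. Appl. 16, 73-83 (1966).

[10] P. McMullen, Representations of polytopes and polyhedral sets, Geom. Dedicata 2, 83-99 (1973).

[11] I. Necoara, Yu. Nesterov and F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, Math. Program. 175, 69-107 (2019).

[12] A.S. Nemirovsky and D.B. Yudin, Problem complexity and method efficiency in optimization, J. Wiley & Sons, Chichester 1983.

[13] I.P.A. Papadopoulos and M. Hintermüller, Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622 (2026).

[14] U. Prüfert, F. Tröltzsch and M. Weiser, The convergence of an interior point method for an elliptic control problem with mixed control-state constraints, Comput. Optim. Appl. 39, 183-218 (2008).

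[15] S.M. Robinson, Some continuity properties of polyhedral multifunctions, Math. Programming Study 14, 206-214 (1981).

[16] A. Rösch and F. Tröltzsch, On regularity of solutions and Lagrange multipliers of optimal control problems for semilinear equations with mixed pointwise control-state constraints, SIAM J. Control Optim. 46, 1098-1115 (2007).

[17] W.F. Tyndall, A duality theorem for a class of continuous linear programming problems, J. Soc. Indust. Appl. Math. 13, 644-666 (1965).

[18] A.C. Yao, Some complexity questions related to distributive computing, Proc. 11th ACM Symposium on Theory of Computing, 209-213 (1979).
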